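\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\def\ii{{\boldsymbol i}}
\def\jj{{\boldsymbol j}}
\def\kk{{\boldsymbol k}}
\def\RR{\mathbb{R}}
\def\ZZ{\mathbb{Z}}
\def\HH{\mathbb{H}}
\DeclareMathOperator{\diag}{diag}

\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{corollary}{Corollary}[proposition]

\title{On the Eigenvectors and Singular Values of Quaternion Circulant Matrices: A Short Proof by Choice of Axis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Sfikas and Retsinas that relates circular convolution with a quaternion-valued kernel to the Quaternion Fourier Transform. By that theorem, the right transform of the kernel consists of left eigenvalues of the convolution matrix, and these determine its singular values in pairs. Earlier proofs fix the axis of the transform and are left with $2\times2$ spectral problems. We instead choose one axis for each pair of opposite frequencies, so that the Fourier vectors are themselves singular vectors. The argument uses elementary trigonometry, needs no spectral theorem, and is the same in every number of dimensions. It also gives the whole left spectrum of a quaternion circulant matrix and an explicit formula for clipping its singular values.
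\end{abstract}

\section{Introduction}
\label{sec:intro}

Quaternions allow up to four real channels, such as the color components of a pixel, to be handled as one number. Signals of this kind have their own Fourier analysis, based on the Quaternion Fourier Transform (QFT) \cite{sangwine,ell}. In the QFT the imaginary unit is replaced by an arbitrary pure unit quaternion $\mu$, called the \emph{axis}.

Our subject is the link between the QFT and circular convolution established by Sfikas and Retsinas \cite{sr}. Their result has two halves. The first says that every column of the inverse QFT matrix is an eigenvector of every quaternion circulant $C$ and of $C^H$, with \emph{left} eigenvalues given by transforms of the kernel \cite[Propositions 3.5, 3.9]{sr}. The second obtains the singular values of $C$ from these eigenvalues, through a Hermitian matrix $\Xi$ with $1\times1$ and $2\times2$ blocks \cite[Propositions 4.3, 4.4, Corollary 4.4.1]{sr}.

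We prove both halves from one identity, which describes how a shift acts on a Fourier vector. The first half already had a short proof, and the saving there is modest. The real simplification is in the second half, and it comes from the fact that the first holds for \emph{every} axis. At a given frequency, the left eigenvalue of $C^HC$ has the form $s-v\mu$, where $s$ is real, $v$ is pure, and neither depends on $\mu$. If we take $\mu$ parallel to $v$, this eigenvalue is real, and the distinction between left and right disappears.

For circular convolution with a single quaternion channel, in any number of dimensions, this paper provides the following:
\begin{enumerate}
\item A proof of the eigenvector statements together with an explicit unitary diagonalization of $C^HC$ (Proposition \ref{prop:main}). It shows that \emph{every} singular value is the modulus of a left eigenvalue, which \cite{sr} obtains for the $1\times1$ blocks.
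\item A derivation in a few lines of the block matrices of \cite{sr}, for any prescribed axis (Proposition \ref{prop:blocks}).
\item A converse to the first half: as the axis varies, the QFT produces all left eigenvalues (Corollary \ref{cor:left}).
\item A formula for singular value clipping that requires no matrix factorization (Proposition \ref{prop:clip}).
\end{enumerate}

Section \ref{sec:pros} compares the argument with earlier ones. Section \ref{sec:matrix} contains the proof, Section \ref{sec:app} the application, and Section \ref{sec:conclusion} closing remarks. Conventions and elementary quaternion algebra are collected in the Appendix.

\section{Difficulties with a fixed axis and benefits of a variable one}
\label{sec:pros}

The obstacle is that a left eigenvalue need not commute with the entries of its eigenvector. Orthogonal eigenvectors of $C$ may therefore have images that are not orthogonal. Earlier work keeps the axis fixed and deals with this in three ways.

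a) \emph{Expanding the norm.} In \cite{sr}, $\|Cx\|^2$ is written as a double sum over frequencies. Both eigenvalues in each term are split into simplex and perplex parts \cite{ell}, and the four kinds of products are sorted to see which survive. The proof ends with a quaternionic Rayleigh quotient theorem, and leaves the $2\times2$ blocks to the complex adjoint and the spectral theorem.

b) \emph{Splitting into real circulants.} Pan and Ng \cite[Theorem 1]{pn} write $C$ as a combination of four real circulants in a frame containing $\mu$. They transform each one, and permute the result into $1\times1$ and $2\times2$ blocks. A multilevel version appears in \cite{lls}.

c) \emph{Splitting into complex circulants.} The shortest earlier route to the singular values that we know is that of Zhang, Zhao and Li \cite[Lemma 3.1, Theorem 3.3]{zzl}. They split $C$ into two complex circulants, diagonalize both, and pair the frequencies by means of the square of the Fourier matrix. Each paired block is then conjugated into a complex matrix, factored by the complex Singular Value Decomposition (SVD), and conjugated back. The works in b) and c) also treat matrix-valued kernels, which we do not.

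With a variable axis, the proof of Proposition \ref{prop:main} needs no splitting into components, no blocks, no complex representation, and no existence theorem for eigenvalues or singular values. This is consistent with the fact that a QFT matrix does not diagonalize a general quaternion circulant \cite{pn}: our basis depends on $C$, and it diagonalizes $C^HC$.

Several ingredients are borrowed. Reducing a circulant to shifts is the classical complex argument \cite{davis}; it is used for real circulants and a quaternion axis in \cite[Lemma 6]{pn}, and the expansion in shifts is also stated in \cite{sr}. The affine dependence on the axis in eq.~\eqref{eq:affine} is the representation formula familiar from quaternionic function theory \cite{gss}. Frequency-dependent axes occur as polarization parameters of bivariate filters in \cite{flamant}, where the transform axis stays fixed. Lin, Ng and Pan \cite{lnp} give the eigenvalues of the $2\times2$ symbol of a Hermitian quaternion Toeplitz matrix in closed form, so we claim no novelty for the existence of a closed form. The step that we have not seen elsewhere is to choose the transform axis from the kernel, so that no $2\times2$ problem arises.

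\section{Matrix forms: Circulant matrices, Fourier vectors and the choice of axis}
\label{sec:matrix}

We index vectors and matrices by $G=\ZZ_{N_1}\times\dots\times\ZZ_{N_d}$, and put
\[
N=|G|,\qquad \theta_{kn}=2\pi\sum_{j=1}^d \frac{k_jn_j}{N_j}\pmod{2\pi}\qquad(k,n\in G).
\]
The angle $\theta_{kn}$ is additive in each index. Unmarked sums run over $G$. Nothing is lost on a first reading by taking $G=\ZZ_N$.

\subsection{Quaternionic Circulant Matrices}

The circulant with kernel $c\in\HH^G$ has entries $C_{mn}=c_{m-n}$, so $Cx$ is the circular left convolution of $c$ with $x$. Let $P_n$ be the shift, $(P_nx)[m]=x[m-n]$. Shifts are real matrices, hence commute with quaternion scalars, and they satisfy $P_mP_n=P_{m+n}$ and $P_n^H=P_{-n}$. Therefore
\begin{equation}
\label{eq:shifts}
C=\sum_n c_nP_n,\qquad C^H=\sum_n\overline{c_n}P_{-n},\qquad C^HC=\sum_{m,n}\overline{c_m}\,c_nP_{n-m}.
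\end{equation}

\subsection{Quaternionic Fourier Matrices}

For an axis $\mu$, the Fourier vector of frequency $k$ is given by
\[
a_k^\mu[m]=N^{-1/2}e^{\mu\theta_{km}}.
\]
These vectors are the columns of the inverse QFT matrix $Q^{-\mu}$, and $Q^\mu=(Q^{-\mu})^H$. The unnormalized right QFT of the kernel is
\begin{equation}
\label{eq:affine}
\lambda_k^\mu=\sum_n c_ne^{-\mu\theta_{kn}}=A_k-B_k\mu,
\qquad A_k=\sum_nc_n\cos\theta_{kn},\quad B_k=\sum_nc_n\sin\theta_{kn}.
\end{equation}
Note that $A_{-k}=A_k$ and $B_{-k}=-B_k$. Fourier vectors stay orthogonal when their axes differ, provided that opposite frequencies share an axis.

\begin{lemma}[Mixed axes]
\label{lem:orth}
If $l\ne\pm k$, then $(a_k^\mu)^Ha_l^\nu=0$ for all axes $\mu,\nu$. For any axes with $\mu_{-k}=\mu_k$, the matrix $U$ with columns $u_k=a_k^{\mu_k}$ is unitary. In particular, $Q^{-\mu}$ is unitary.
\end{lemma}

\noindent Proof: Over $m\in G$, the mean of $\cos\theta_{jm}$ is $\delta_{j,0}$ and the mean of $\sin\theta_{jm}$ is $0$, by summing geometric series. The product-to-sum formulas then give
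\[
(a_k^\mu)^Ha_l^\nu
=\frac1N\sum_m(\cos\theta_{km}-\mu\sin\theta_{km})(\cos\theta_{lm}+\nu\sin\theta_{lm})
=\frac{1-\mu\nu}{2}\,\delta_{k,l}+\frac{1+\mu\nu}{2}\,\delta_{k,-l}.
\]
This vanishes if $l\neq\pm k$, and equals $\delta_{k,l}$ if $\mu=\nu$. $\square$

\subsection{Eigenvectors and singular values}

The axes that we need are read off from
\begin{equation}
\label{eq:sv}
s_k=|A_k|^2+|B_k|^2,\qquad v_k=\overline{A_k}B_k-\overline{B_k}A_k .
\end{equation}
The quaternion $v_k$ is pure, since $\overline{v_k}=-v_k$, and $v_{-k}=-v_k$. So we can choose axes with
\begin{equation}
\label{eq:adapted}
\mu_{-k}=\mu_k,\qquad v_k=t_k\mu_k\quad\text{for some }t_k\in\RR .
\end{equation}
Indeed, pick one member $k$ of each set $\{k,-k\}$ and take $v_k/|v_k|$, or any axis if $v_k=0$. We call such axes \emph{adapted} to $C$. They satisfy $t_{-k}=-t_k$ and $|t_k|=|v_k|$.

\begin{proposition}[Eigenvectors \& Singular Values]
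\label{prop:main}
Let $C$ be the circulant with kernel $c\in\HH^G$.
\begin{enumerate}[(1)]
\item For every $k$ and every axis $\mu$, we have $Ca_k^\mu=\lambda_k^\mu a_k^\mu$, where $\lambda^\mu$ is the right QFT of $c$.
\item For every $k$ and every axis $\mu$, we have $C^Ha_k^\mu=\kappa_k^\mu a_k^\mu$, where $\overline{\kappa_k^\mu}=\sum_ne^{-\mu\theta_{kn}}c_n$ is the left QFT of $c$.
\item For adapted axes, the unitary matrix $U$ with columns $u_k=a_k^{\mu_k}$ satisfies
\[
U^HC^HCU=\diag(\sigma_k^2),\qquad \sigma_k=|\lambda_k^{\mu_k}|=\sqrt{s_k+t_k}.
\]
Thus the $\sigma_k$ are the singular values of $C$, with multiplicity, and $\max_{\|x\|=1}\|Cx\|=\max_k\sigma_k$.
\end{enumerate}
\end{proposition}

\noindent Proof: Since $e^{\mu(\theta_{km}-\theta_{kn})}=e^{-\mu\theta_{kn}}e^{\mu\theta_{km}}$, we have
\begin{equation}
\label{eq:key}
P_na_k^\mu=e^{-\mu\theta_{kn}}a_k^\mu .
\end{equation}
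Apply the three matrices of eq.~\eqref{eq:shifts} to $a_k^\mu$. The first gives (1). The second gives (2), with $\kappa_k^\mu=\sum_n\overline{c_n}e^{\mu\theta_{kn}}$. The third gives, by the subtraction formulas for cosine and sine,
\[
C^HCa_k^\mu=\sum_{m,n}\overline{c_m}\,c_n\bigl[\cos(\theta_{kn}-\theta_{km})-\mu\sin(\theta_{kn}-\theta_{km})\bigr]a_k^\mu=(s_k-v_k\mu)\,a_k^\mu .
\]
For $\mu=\mu_k$ the factor is the real number $s_k+t_k$, which commutes with $u_k$. Hence $U^HC^HCU=\diag(s_k+t_k)$ by Lemma \ref{lem:orth}. The $k$th diagonal entry is also $\|Cu_k\|^2$, which equals $|\lambda_k^{\mu_k}|^2$ by (1). Finally, $\|CUy\|^2=\sum_k\sigma_k^2|y_k|^2$ and $\|Uy\|=\|y\|$, which gives the maximum. $\square$

\medskip
A pair $k\ne-k$ thus contributes the singular values $\sqrt{s_k\pm|v_k|}$. A frequency $k=-k$ has $B_k=0$ and contributes $|A_k|=|\lambda_k^\mu|$. One QFT, with any axis, suffices to compute all of them, because eq.~\eqref{eq:affine} gives
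\[
A_k=\tfrac12(\lambda_k^\mu+\lambda_{-k}^\mu),\qquad B_k=\tfrac12(\lambda_k^\mu-\lambda_{-k}^\mu)\,\mu .
\]

\begin{corollary}[Left spectrum]
\label{cor:left}
The left eigenvalues of $C$ are exactly the quaternions $A_k-B_k\mu$, with $k\in G$ and $\mu$ an axis. Each set $\{k,-k\}$ contributes a $2$-sphere with center $A_k$ and radius $|B_k|$, or a point if $B_k=0$.
\end{corollary}

\noindent Proof: These are left eigenvalues by Proposition \ref{prop:main}(1). Conversely, let $Cx=qx$ with $x\neq0$. The matrix $C-qI$ is circulant, its kernel has right QFT $\lambda_k^\mu-q$, and it annihilates $x$. By Proposition \ref{prop:main}(3), with axes adapted to $C-qI$, one of the numbers $|\lambda_k^{\mu_k}-q|$ is zero. $\square$

\begin{corollary}[Reconstruction]
\label{cor:rec}
Take any axes with $\mu_{-k}=\mu_k$, put $u_k=a_k^{\mu_k}$, and let $\ell_k\in\HH$ be arbitrary. Exactly one matrix $D$ satisfies $Du_k=\ell_ku_k$ for all $k$. It is the circulant with kernel $d_n=N^{-1}\sum_k\ell_ke^{\mu_k\theta_{kn}}$.
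\end{corollary}

\noindent Proof: By Proposition \ref{prop:main}(1) and Lemma \ref{lem:orth}, this circulant multiplies $u_l$ on the left by
\[
\sum_nd_ne^{-\mu_l\theta_{ln}}=\sum_k\ell_k\,u_{-k}^Hu_{-l}=\ell_l .
\]
The conditions prescribe $DU$, and $U$ is invertible, so $D$ is unique. $\square$

\medskip
With a constant axis, Corollary \ref{cor:rec} is \cite[Proposition 3.6, Corollary 3.6.1]{sr}.

\subsection{The block form for a prescribed axis}

The singular values are now known. To recover the statements of \cite{sr} in full, we also derive their block matrices. Fix any axis $\mu$ and omit it from $a_k^\mu$ and $\lambda_k^\mu$. Write $q=q^\parallel+q^\perp$, where the simplex part $q^\parallel$ commutes with $\mu$ and the perplex part $q^\perp$ anticommutes with it (see the Appendix).

\begin{proposition}[Block form]
\label{prop:blocks}
Group the indices into the sets $\{k,-k\}$. Then $\Phi=Q^\mu CQ^{-\mu}$ and the Hermitian matrix $\Xi=\Phi^H\Phi$ are block-diagonal, and the following hold.
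\begin{enumerate}[(1)]
\item For $k=-k$, the blocks are $[\lambda_k]$ and $[\,|\lambda_k|^2\,]$ respectively. There are at most $2^d$ such $k$. For $k\neq l=-k$, the blocks are
\[
\begin{bmatrix}\lambda_k^\parallel&\lambda_l^\perp\\[3pt] \lambda_k^\perp&\lambda_l^\parallel\end{bmatrix}
\quad\text{and}\quad
\begin{bmatrix}
|\lambda_k|^2&\overline{\lambda_k^\parallel}\lambda_l^\perp+\overline{\lambda_k^\perp}\lambda_l^\parallel\\[3pt]
\overline{\lambda_l^\parallel}\lambda_k^\perp+\overline{\lambda_l^\perp}\lambda_k^\parallel&|\lambda_l|^2
\end{bmatrix}.
\]
\item We have $\|Cx\|^2=y^H\Xi y$ under the isometric bijection $y=Q^\mu x$.
\item The block of $\Xi$ at $\{k,-k\}$ has right eigenvalues $\sigma_k^2$ and $\sigma_{-k}^2$. The maximum of $\|Cx\|^2$ over $\|x\|=1$ is the largest right eigenvalue of $\Xi$.\footnote{Proposition 4.4 of \cite{sr} has the square of this eigenvalue. That is a slip in the statement: for $C=2I$ we have $\Xi=4I$, and the maximum is $4$. Also, Section 4 of \cite{sr} expands in the columns of $Q^{\mu}$, which amounts to replacing $\mu$ by $-\mu$ here.} Every square matrix $\Psi$ with $\Psi^H\Psi=\Xi$ has the same singular values as $C$.
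\end{enumerate}
\end{proposition}

\noindent Proof: Since $qe^{\mu\theta}=e^{\mu\theta}q^\parallel+e^{-\mu\theta}q^\perp$, Proposition \ref{prop:main}(1) reads
\[
Ca_k=a_k\lambda_k^\parallel+a_{-k}\lambda_k^\perp .
\]
This displays column $k$ of $\Phi$, and multiplying out $\Phi^H\Phi$ gives the blocks of $\Xi$. The equation $k=-k$ has at most two solutions in each cyclic factor, which completes (1). Part (2) holds because $\Xi=Q^\mu C^HCQ^{-\mu}$.

For (3), the unitary matrix $T=Q^\mu U$ satisfies $T^H\Xi T=\diag(\sigma_k^2)$ by Proposition \ref{prop:main}(3). Its entries $a_j^Hu_k$ vanish for $j\ne\pm k$ by Lemma \ref{lem:orth}, so it diagonalizes each block separately. All three assertions follow. $\square$

\subsection{Doubly block-circulant matrices}

Two-dimensional convolution needs no further argument. List $G=\ZZ_{N_1}\times\ZZ_{N_2}$ in lexicographic order. The matrices $(c_{m-n})$ are then exactly the doubly block-circulant matrices with $N_1\times N_1$ blocks, each of size $N_2\times N_2$. The matrix $Q^{-\mu}$ is the Kronecker product $Q_{N_1}^{-\mu}\otimes Q_{N_2}^{-\mu}$ of the one-dimensional inverse QFT matrices, and eq.~\eqref{eq:affine} is the two-dimensional right QFT. Listing $G$ with the first coordinate varying fastest exchanges the two factors. The two-dimensional eigenvector and singular value statements of \cite{sr}, including the bound of four on the number of $1\times1$ blocks, are therefore the case $d=2$ of Propositions \ref{prop:main} and \ref{prop:blocks}.

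\section{Application: Clipping of singular values}
\label{sec:app}

The Lipschitz constant of a linear layer can be bounded by $\tau>0$ by replacing each singular value $\sigma$ with $\min(\sigma,\tau)$. This was done for real convolutions in \cite{sedghi}, and for quaternion convolutions in \cite{sr}, with a quaternion SVD of each $2\times2$ block. With adapted axes it is enough to rescale the left eigenvalues.

\begin{proposition}[Clipping]
\label{prop:clip}
Let the axes $\mu_k$ be adapted to the circulant $C$, and put $r_k=\tau/\max(\tau,\sigma_k)$. Clipping the singular values of $C$ at $\tau$ gives the circulant $\check C$ with kernel
\[
\check c_n=\frac1N\sum_k r_k\lambda_k^{\mu_k}e^{\mu_k\theta_{kn}} .
\]
\end{proposition}

\noindent Proof: By Proposition \ref{prop:main}(3), the columns of $CU$ are orthogonal and have lengths $\sigma_k$. Normalize the nonzero ones and complete them by Gram--Schmidt to a unitary matrix $W$. Then $C=W\diag(\sigma_k)U^H$ is an SVD, and clipping it gives $\check C=W\diag(r_k\sigma_k)U^H$. Since $r_k$ is real, $\check Cu_k=r_kCu_k=r_k\lambda_k^{\mu_k}u_k$. Now apply Corollary \ref{cor:rec}. $\square$

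\medskip
\emph{Cost.} The arrays $A$ and $B$ are cosine and sine transforms of the four real components of $c$. With $\ell_k=r_k\lambda_k^{\mu_k}$, the array $N\check c$ is the cosine transform of $(\ell_k)$ plus the sine transform of $(\ell_k\mu_k)$. A fixed number of ordinary FFTs and constant work per frequency therefore suffice, for a total of $\mathcal O(N\log N)$ operations. The new kernel may have larger support than $c$, and the bound $\tau$ is not guaranteed if it is cropped afterwards.

\emph{Example.} Consider the $4\times4$ circulant of \cite[Example 1]{pn}, with
\[
c_0=-2+\ii+\jj+4\kk,\quad c_1=-1+2\ii+2\jj+3\kk,\quad c_2=1+3\ii+2\jj+2\kk,\quad c_3=2+4\ii+\jj+\kk .
\]
We find $A_0=10\ii+6\jj+10\kk$, $A_2=-2-2\ii+2\kk$, and
\[
A_1=-3-2\ii-\jj+2\kk,\quad B_1=-3-2\ii+\jj+2\kk,\quad s_1=36,\quad v_1=8\ii-12\jj+8\kk .
\]
An adapted axis for the pair $\{1,3\}$ is $(2\ii-3\jj+2\kk)/\sqrt{17}$. The singular values are $\sqrt{236}$, $\sqrt{12}$ and $\sqrt{36\pm4\sqrt{17}}=\sqrt{34}\pm\sqrt2$. Four left eigenvalues of this matrix were computed numerically in \cite[Example 17]{sebek}. By Corollary \ref{cor:left}, the whole left spectrum consists of $A_0$, $A_2$ and the sphere $\{A_1-B_1\mu\}$ of radius $\sqrt{18}$.

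\section{Conclusion}
\label{sec:conclusion}

The eigenvector and singular value theorems for quaternion circulants both follow from applying eq.~\eqref{eq:key} to $C$, $C^H$ and $C^HC$. The coupling of opposite frequencies in $C^HC$ disappears when each pair is given its own axis. The argument uses that $v_k$ is a single pure quaternion. For matrix-valued kernels it becomes a matrix, and we make no claim about that case.

\begin{thebibliography}{99}
\bibitem{sangwine} S. J. Sangwine. Fourier transforms of colour images using quaternion or hypercomplex numbers. \emph{Electronics Letters} 32(21), 1996.
\bibitem{ell} T. A. Ell and S. J. Sangwine. Hypercomplex Fourier transforms of color images. \emph{IEEE Trans. Image Processing} 16(1), 2007.
\bibitem{sr} G. Sfikas and G. Retsinas. On the matrix form of the quaternion Fourier transform and quaternion convolution. arXiv:2307.01836.
\bibitem{pn} J. Pan and M. K. Ng. Block diagonalization of quaternion circulant matrices with applications. \emph{SIAM J. Matrix Anal. Appl.}, 2024. arXiv:2302.04086.
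\bibitem{lls} A. Lailoune, V. Loi and S. Serra-Capizzano. Weyl distributions, spectral properties, and circulant approximation results for quaternion block multilevel Toeplitz matrix sequences. arXiv:2511.22422.
\bibitem{zzl} D. Zhang, Y. Zhao and J. Li. A fast algorithm for quaternion tensor singular value decomposition under the T-product. arXiv:2610.31451.
\bibitem{davis} P. J. Davis. \emph{Circulant Matrices}. Wiley, 1979.
\bibitem{gss} G. Gentili, C. Stoppato and D. C. Struppa. \emph{Regular Functions of a Quaternionic Variable}. Springer, 2013.
\bibitem{flamant} J. Flamant, P. Chainais and N. Le Bihan. A complete framework for linear filtering of bivariate signals. arXiv:1802.02469.
\bibitem{lnp} X.-L. Lin, M. K. Ng and J. Pan. Hermitian quaternion Toeplitz matrices by quaternion-valued generating functions. arXiv:2504.15073.
\bibitem{sedghi} H. Sedghi, V. Gupta and P. M. Long. The singular values of convolutional layers. \emph{ICLR}, 2019.
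\bibitem{sebek} M. Sebek. Computing left eigenvalues of quaternion matrices. arXiv:2603.00018.
\end{thebibliography}

\appendix
\section*{Appendix}

\section{Notation conventions}

A bar denotes quaternion conjugation, $M^H$ is the conjugate transpose of $M$, and $\|x\|^2=x^Hx$. For a scalar $q$, the products $qx$ and $xq$ are taken entrywise, on the side shown. The symbol $\delta_{k,l}$ is $1$ if $k=l$ in $G$ and $0$ otherwise. Boldface $\ii,\jj,\kk$ are the imaginary units, while plain $j,k,l,m,n$ are indices.

\section{Preliminaries on Quaternion Algebra}

\emph{Scalars.} We have $\overline{pq}=\bar q\,\bar p$ and $|pq|=|p||q|$, so $\|qx\|=|q|\,\|x\|$. A quaternion is pure if $\bar q=-q$. An axis $\mu$ satisfies $\mu^2=-1$, so $e^{\mu\theta}=\cos\theta+\mu\sin\theta$ and $e^{\mu\alpha}e^{\mu\beta}=e^{\mu(\alpha+\beta)}$ for real angles. The simplex part $q^\parallel$ is the orthogonal projection of $q\in\HH\cong\RR^4$ onto $\RR+\RR\mu$, and it commutes with $\mu$. The perplex part $q^\perp=q-q^\parallel$ is pure and perpendicular to $\mu$, hence anticommutes with $\mu$. Also $|q|^2=|q^\parallel|^2+|q^\perp|^2$.

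\emph{Matrices.} A square matrix $U$ is unitary if $U^HU=I$. It is then injective as a real-linear map, hence invertible, so $UU^H=I$ as well. For $x\ne0$, the equation $Mx=qx$ defines a left eigenvalue $q$, and $Mx=xq$ defines a right eigenvalue. Right eigenvalues are unchanged by similarity. Those of a real diagonal matrix are its diagonal entries, as one sees by cancelling a nonzero entry of $x$.

\emph{Singular values.} Numbers $\sigma_k\ge0$ are the singular values of a square matrix $M$ if $U^HM^HMU=\diag(\sigma_k^2)$ for some unitary $U$. They are unique up to order, because the $\sigma_k^2$, each taken four times, are the eigenvalues of $M^HM$ as a real-linear map. Their existence for circulants is proved, not assumed, in Proposition \ref{prop:main}.

\end{document}
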